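# A Budget Balance Guarantee Below Four for Traveling Salesman Games with Asymmetric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cooperative traveling salesman games whose arc costs are non-negative and satisfy the triangle inequality, but need not be symmetric. We prove that every such game has a stable cost allocation that recovers at least a fraction $1/3.99$ of the optimal tour cost. The best guarantee in the literature, about $12.26$, combines the allocation of Toriello and Uhan with a recent bound on the Held-Karp integrality gap. Our proof instead samples coalitions from a fractional cover of the players, and bounds the cost of adding the players that the sample misses. The result extends to strongly $k$-connected Eulerian graph games. Our allocation solves a linear program of exponential size, and we do not show that it can be computed in polynomial time.

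## 1 Introduction

Suppose that one vehicle, based at a depot $0$, serves a set of *players* $N=\{1,\dots,n\}$. In the *traveling salesman game*, the cost $v(S)$ of a coalition $S\subseteq N$ is the length of a shortest tour through $S\cup\{0\}$. The players must divide $v(N)$ among themselves, and a coalition that is charged more than its own cost has a reason to leave. It is not always possible to collect all of $v(N)$ without creating such a coalition, so one asks how large a fraction can be collected. The *$\alpha$-core* (Faigle and Kern 1993) consists of the allocations $\chi\in\mathbb R^N$ with

$$\sum_{i\in N}\chi_i\ge \frac1\alpha\, v(N),\tag{1a}$$

$$\sum_{i\in S}\chi_i\le v(S)\qquad\text{for all }\emptyset\ne S\subsetneq N.\tag{1b}$$

An allocation satisfying (1b) is *stable*, and $\alpha$ is its *budget balance guarantee*. Throughout, arc costs are non-negative and satisfy the triangle inequality.

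For symmetric costs, Faigle et al. (1998) obtained a guarantee equal to the integrality gap of the Held-Karp relaxation, and showed that no guarantee below $4/3$ is possible in general. For asymmetric costs, Bläser and Shankar Ram (2008) obtained $O(\log n)$. Toriello and Uhan (2013) then constructed, in polynomial time, a stable allocation whose total is the Held-Karp bound. With the work of Asadpour et al. (2010), this gave their main theorem, a guarantee of

$$\min\left\{\log(n+1),\ 2+\frac{8\log(n+1)}{\log\log(n+1)}\right\}.$$

Every later bound on the integrality gap carries over to their allocation. Anari and Oveis Gharan (2015) proved a bound polynomial in $\log\log n$, and Svensson et al. (2020) proved the first constant bound. Traub and Vygen (2022, 2025) lowered the constant to $22$ and then to $17$, and Vygen (2026) brought it below $15$. The best bound in the literature is $6+\sqrt2+\sqrt{15+6\sqrt2}\approx12.26$, due to Hajiaghayi and Yun (2026).

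In this note we show that the $3.99$-core of every asymmetric traveling salesman game is nonempty. By the duality of Bondareva (1963) and Shapley (1967), the largest amount that can be allocated without overcharging any coalition is the cost of a cheapest fractional cover of the players by tours through the depot. We sample tours from this cover, solve a relaxation with modified costs for the players that remain, and round its solution. The key point is that the rounding pays for the fractional solution only once, plus a multiple of its *modified* cost, and sampling makes the modified cost small. The same argument applies to strongly $k$-connected Eulerian graph games. Unlike the allocation of Toriello and Uhan, ours is not known to be computable in polynomial time.

Several ingredients come from earlier work. Friggstad et al. (2021) and Böhm et al. (2025) sample routes from a fractional cover and then connect the missed vertices, in problems with symmetric costs. Rerouting a unit of flow through one vertex before rounding goes back to Svensson (2015). Laminar dual weights, and the device of splitting and doubling the flow in a tight set, come from Svensson et al. (2020); the two flows in our Lemma 4 are a form of their witness flows. From Traub and Vygen (2022, 2025) we take strongly connected laminar sets, paths that enter each such set at most once, and the choice between an inherited and a fresh initial walk. Closing up the flow in a tight set by return paths also appears in Hajiaghayi and Yun (2026). We prove the versions that we need.

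## 2 Formulations and relaxations

Let $V=N\cup\{0\}$, and let $c_{ij}\ge0$ be the cost of arc $(i,j)$ in the complete digraph on $V$. Loops have cost zero and may be discarded whenever they arise. We set $v(\emptyset)=0$.

A *flow* is any non-negative vector $z$ indexed by arcs, and its cost is $cz=\sum c_{ij}z_{ij}$. The *excess* of a vertex is its inflow minus its outflow, and a *circulation* is a flow with all excesses zero. We write $\delta^-(X)$ and $\delta^+(X)$ for the arcs entering and leaving $X$, and $\delta(X)$ for their union. Also, $z(X,X')$ is the total flow on arcs from $X$ to $X'$, and $z[X]$ is the restriction of $z$ to arcs with both ends in $X$.

For $U\subseteq N$, define

$$\mathcal P(U)=\{z \text{ a circulation}: z(\delta^-(T))\ge1\text{ for all }\emptyset\ne T\subseteq U\},$$

and let $\Delta(U)$ be the minimum cost of an integral member of $\mathcal P(U)$. Adding such a member to a tour of $V\setminus U$ gives a connected Eulerian multigraph on $V$, which can be shortcut to a tour. Hence

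$$v(N)\le v(N\setminus U)+\Delta(U).\tag{2}$$

For a cost vector $c'\ge0$, the dual of $\min\{c'z:z\in\mathcal P(U)\}$ is

$$\max_{y\ge0,\ \pi}\ \sum_{\emptyset\ne T\subseteq U}y_T\quad\text{s.t.}\quad\sum_{T:(i,j)\in\delta^-(T)}y_T\le c'_{ij}+\pi_i-\pi_j\quad\text{for all }(i,j).\tag{3}$$

When $U=N$ and $c'=c$, the common optimal value is the Held-Karp bound, by the parsimonious property (Nguyen 2011).

We first identify circulations that can be rounded without loss. Given a flow $z$ and a set $R\subseteq V$, start from $R$ and repeatedly add any vertex that receives at least one unit of $z$ from the current set, or sends at least one unit of $z$ to it. Call the final set $\mathrm{cl}_z(R)$. It does not depend on the order of the additions, and it is monotone in $z$ and $R$. In particular, if $z'\le z$ and $R'\subseteq\mathrm{cl}_z(R)$, then $\mathrm{cl}_{z'}(R')\subseteq\mathrm{cl}_z(R)$.

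**Lemma 1.** *If $z$ is a circulation with $\mathrm{cl}_z(V\setminus U)=V$, then $\Delta(U)\le cz$.*

*Proof.* List $V\setminus U$ first, and then the vertices of $U$ in the order in which they are added. Build a network with nodes $i^-,i,i^+$ and zero-cost arcs $(i^-,i)$ and $(i,i^+)$ for each $i\in V$. Represent $(i,j)$ by an arc of cost $c_{ij}$, running from $i$ to $j^-$ if $i$ precedes $j$, and from $i^+$ to $j$ otherwise.

Then $z$ induces a circulation in which $(i^-,i)$ carries the flow that $i$ receives from its predecessors, and $(i,i^+)$ carries the flow that $i$ sends to them. For each $i\in U$, one of these two arcs carries at least one unit; give it a lower bound of one. By the integrality of network flows, some integral circulation of cost at most $cz$ meets these bounds. In the original graph, it joins each vertex of $U$ to a predecessor. Considering the first vertex of a nonempty $T\subseteq U$, we see that it uses an arc of $\delta(T)$, and hence an arc of $\delta^-(T)$. $\square$

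The next lemma is a version of the strongly laminar duals of Traub and Vygen (2022). A family of sets is *laminar* if any two members are disjoint or nested.

**Lemma 2.** *Let $c'\ge0$, let $x$ minimize $c'x$ over $\mathcal P(U)$, and let $G$ be the support digraph of $x$. There are a vector $\pi$, a laminar family $\mathcal L$ of subsets of $U$, and weights $y_T>0$ for $T\in\mathcal L$ with $\sum_Ty_T=c'x$, such that*

$$c'_{ij}+\pi_i-\pi_j=\sum_{T:(i,j)\in\delta^-(T)}y_T\qquad\text{for all arcs }(i,j)\text{ of }G.\tag{4}$$

*Moreover, for each $T\in\mathcal L$, the digraph $G[T]$ is strongly connected and $x(\delta^-(T))=1$.*

*Proof.* Call $T\subseteq U$ *tight* if $x(\delta^-(T))=1$. By complementary slackness, (4) has a solution $(y,\pi)$ with $y\ge0$ supported on tight sets. Multiplying (4) by $x_{ij}$ and summing shows that every such solution has $\sum_Ty_T=c'x$. The possible vectors $y$ therefore form a polytope. Choose one that minimizes $\sum_T|T|y_T$, and let $\mathcal L$ be its support.

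Suppose that $T,T'\in\mathcal L$ intersect and are not nested. Let $F$ be the set of arcs between $T\cap T'$ and $V\setminus(T\cup T')$, in either direction. Then

$$\mathbf 1_{\delta(T)}+\mathbf 1_{\delta(T')}=\mathbf 1_{\delta(T\setminus T')}+\mathbf 1_{\delta(T'\setminus T)}+2\cdot\mathbf 1_F .$$

Taking inner products with $x$ shows that $T\setminus T'$ and $T'\setminus T$ are tight and that $x(F)=0$. For any set $X$ we have $2\cdot\mathbf 1_{\delta^-(X)}(i,j)=\mathbf 1_{\delta(X)}(i,j)+\mathbf 1_X(j)-\mathbf 1_X(i)$. So moving a small equal weight from $T$ and $T'$ to $T\setminus T'$ and $T'\setminus T$ preserves (4), after a change of $\pi$. This contradicts the choice of $y$.

Now suppose that $G[T]$ is not strongly connected for some $T\in\mathcal L$. Let $T'$ be a strong component of $G[T]$ that no arc of $G[T]$ enters. Since $x(\delta^-(T'))\ge1=x(\delta^-(T))$, the same arcs of $G$ enter $T$ and $T'$. Moving the weight of $T$ to $T'$ gives another contradiction. $\square$

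## 3 Completing a partial tour

In this section we fix a nonempty $U\subseteq N$ and a vector $c'\ge0$ that agrees with $c$ on all arcs with both ends in $U$. Take $x,G,\pi,\mathcal L,y$ as in Lemma 2. Add to $\mathcal L$, with weight zero, every singleton of $U$ that it does not already contain; these need not be tight. The *children* of $L\in\mathcal L$ are the maximal members properly contained in $L$. They partition $L$ when $|L|\ge2$. Let $Y(X)$ be the total weight of the members contained in $X$, so that $Y(U)=c'x$.

Put $d_{ij}=c_{ij}+\pi_i-\pi_j$. Then $d$ satisfies the triangle inequality, and on the arcs of $G[U]$ it equals the right-hand side of (4). A *rerouting* of a flow $g$ is a flow $z$ with the same excesses as $g$. Its *price* is $c(z-g)$, which equals $d(z-g)$.

**A decomposition.** Consider a family of sets, called *cells*, that are either all maximal members of $\mathcal L$ or all children of the same member. The family need not include every such set. Let $X$ be its union. By laminarity, an arc of $G[X]$ can enter only members of $\mathcal L$ that lie within a cell.

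Let $K$ be a union of cells with $G[K]$ strongly connected. Choose $a_K,b_K\in K$, possibly equal, to maximize $d_{a_Kb_K}$. There is a path $P_K$ from $a_K$ to $b_K$ in $G[K]$ that enters each member of $\mathcal L$ at most once. To find it, start from any path and consider the members $T\subseteq K$ in order of non-increasing size. If the path meets $T$, replace the part between its first and last vertices in $T$ by a path in $G[T]$. The vertices in each previously treated member remain consecutive.

Let $w_K$ be the total weight of the members that lie within a cell and meet $P_K$. By the triangle inequality and (4),

$$d_{ij}\le d(P_K)\le w_K\qquad\text{for all }i,j\in K.\tag{5}$$

The *block* $B_K$ is the union of the cells that $P_K$ meets.

We define a list $\mathcal K$ for $X$ recursively. Take the strong components of $G[X]$ in topological order; each is a union of cells. For each component $K$ in turn, write down $K$, followed by the list for $K\setminus B_K$. The sets in $\mathcal K$ form a laminar family, and their blocks partition $X$. The list has the following property.

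> (O) If an arc of $G$ enters $K\in\mathcal K$ and has its tail in $X$, then the tail lies in the block of a set listed before $K$.

Indeed, let $K_0$ be the strong component of $G[X]$ containing $K$. The tail lies in an earlier component, in $B_{K_0}$, or in $K_0\setminus B_{K_0}$. The first two cases are immediate, and the third follows by induction.

For a cell $C\subseteq B_K$, let $R_C=C\cap V(P_K)$, which is nonempty. Then

$$\sum_{K\in\mathcal K}w_K=\sum_{\text{cells }C}\bigl(Y(C)-Y(C\setminus R_C)\bigr).\tag{6}$$

The next lemma sends one unit of flow along each path $P_K$, except in a chosen family of sets, which it bypasses.

**Lemma 3.** *Let $\mathcal W\subseteq\mathcal K$ consist of pairwise disjoint sets, and let $\mathcal K'$ consist of the sets of $\mathcal K$ not contained in a member of $\mathcal W$. Let $g$ be a flow on the arcs of $G$ such that*

$$g(\delta^-(K))\ge1\ \text{ for }K\in\mathcal K',\qquad g(\delta^+(W))\le g(\delta^-(W))\le1\ \text{ for }W\in\mathcal W.$$

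*Then $g$ has a rerouting $z$ of price at most $3\sum_{K\in\mathcal K'}w_K+2\sum_{W\in\mathcal W}w_W$ such that, for each $K\in\mathcal K'$:*

*(i) $z\ge1$ on every arc of $P_K$;*

*(ii) $a_K$ receives at least one unit of $z$ from the union of $V\setminus X$ and the blocks of earlier sets of $\mathcal K'$.*

*If $g$ is supported inside a set $L\supseteq X$, then so is $z$.*

*Proof.* Regard $g$ as a collection of *parcels*, each an arc with an amount, which we subdivide as needed. A parcel may be deleted or given a new tail, but it never changes its head. The parcels *of* $K$ are those whose original arc enters $K$. We also create *fixed* flow, which is never altered afterwards.

Process the sets of $\mathcal K'\cup\mathcal W$ in the order of the list. Call a vertex *ready* if it lies outside $X$ or in the block of an already processed set of $\mathcal K'$.

* To process $K\in\mathcal K'$, select parcels of $K$ of total amount one. Change each selected parcel, currently $(i,j)$, to $(b_K,j)$, and put the same amount of fixed flow on $(i,a_K)$. Then put one unit of fixed flow on $P_K$.
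* To process $W\in\mathcal W$, pair all parcels whose original arc leaves $W$ with distinct parcels of $W$ of equal amounts. Consider a pair consisting currently of a parcel $(i,j)$ of $W$ and a leaving parcel $(i',j')$. Delete the first, change the second to $(i,j')$, and put the same amount of fixed flow on $(i',j)$.

In the second step, the leaving parcel still exists and has its original tail $i'\in W$. This is because its original arc leaves no other member of $\mathcal W$, and by (O) enters only sets listed after $W$.

We claim that when any set $K\in\mathcal K'\cup\mathcal W$ is processed, all its parcels still exist and have ready tails. Earlier members of $\mathcal W$ are disjoint from $K$, and deleted parcels have their heads in such members. So no parcel of $K$ has been deleted. By induction, every new tail assigned so far is ready. By (O), the original tail of a parcel of $K$ is either ready or lies in an earlier $W\in\mathcal W$. In the latter case the original arc leaves $W$, so the parcel has been given a new tail. This proves the claim, and with the hypotheses on $g$ it shows that all steps can be carried out.

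Let $z$ be the sum of the fixed flow and the remaining parcels. Both steps preserve all excesses. Property (i) holds by construction, and (ii) follows from the claim. No new arc has an end outside $L$.

It remains to bound the price, using (5). The first step costs at most $w_K$ for the path, plus

$$d_{ia_K}+d_{b_Kj}-d_{ij}\le d_{ja_K}+d_{b_Kj}\le2w_K$$

per selected unit. The second step costs

$$d_{ij'}+d_{i'j}-d_{ij}-d_{i'j'}\le d_{ji'}+d_{i'j}\le2w_W$$

per paired unit, and at most one unit is paired. $\square$

Lemma 3 also applies with all arcs reversed. The sets $K$, their blocks and the numbers $w_K$ stay the same, while the topological orders are reversed. In this form, the hypothesis for $K\in\mathcal K'$ is $g(\delta^+(K))\ge1$, and (ii) says that $b_K$ *sends* at least one unit to the union of $V\setminus X$ and the earlier blocks. We now use both forms to reach every vertex of a member of $\mathcal L$ from within.

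**Lemma 4.** *Let $L\in\mathcal L$ and $\emptyset\ne R\subseteq L$. Then $2x[L]$ has a rerouting $z$, supported inside $L$, with $L\subseteq\mathrm{cl}_z(R)$ and price at most $4Y(L\setminus R)$.*

*Proof.* We use induction on $|L|$. The case $|L|=1$ is trivial, so assume $|L|\ge2$; then $L$ is tight. Take as cells the children of $L$ that miss $R$, and form $X$, $\mathcal K$ and the sets $R_C$ as above. For every other child $C$, put $R_C=R\cap C$. For each child $C$, let $z_C$ be the rerouting of $2x[C]$ that induction gives for $R_C$. By (6),

$$\sum_{\text{children }C}Y(C\setminus R_C)+\sum_{K\in\mathcal K}w_K=Y(L\setminus R).$$

Let $\bar x$ be the restriction of $x$ to arcs joining different children of $L$. It suffices to reroute $2\bar x$ inside $L$, at a price of at most $4\sum_Kw_K$, so that its sum $z$ with the flows $z_C$ satisfies $L\subseteq\mathrm{cl}_z(R)$.

*Splitting the flow.* Contract $V\setminus L$ to a source, the nonempty set $L\setminus X$ to a sink, and each cell to a node. With capacities $x$, every source-sink cut has capacity at least one, since its sink side is a nonempty subset of $U$. Hence there is a source-sink flow $h\le x$ of value one that uses no arc entering the source. Since $L$ is tight, $h$ saturates $\delta^-(L)$. Extend $h$ by zero to the arcs lost in the contraction, and let $f=x-h$.

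Thus $f$ vanishes on $\delta^-(L)$, $h$ vanishes on $\delta^+(L)$, and each of them has equal inflow and outflow at every cell. For $K\in\mathcal K$, write $f_K=f(\delta^-(K))=f(\delta^+(K))$, and define $h_K$ likewise. Then

$$f_K+h_K\ge1.\tag{7}$$

*First sweep.* Let $\mathcal W$ consist of the maximal sets among those $K\in\mathcal K$ with $f_K<1/2$, and define $\mathcal K'$ as in Lemma 3. Let $g$ equal $2f$ on the arcs that join different children of $L$ and do not lie inside a member of $\mathcal W$, and let $g$ be zero elsewhere.

No arc entering a set $K\in\mathcal K'\cup\mathcal W$ lies inside a member of $\mathcal W$, and $f$ vanishes on $\delta^-(L)$. So $g(\delta^-(K))=2f_K$ for these sets. This is at least one for $K\in\mathcal K'$. For $W\in\mathcal W$, we have $g(\delta^+(W))\le2f_W=g(\delta^-(W))<1$. We may therefore reroute $g$ by Lemma 3.

*Second sweep.* Let $g'=2\bar x-g\ge0$, and let $X'$ be the union of $\mathcal W$. By (O), the members of $\mathcal W$ are the strong components of $G[X']$, so $\mathcal K\setminus\mathcal K'$ is a decomposition of $X'$ of the kind defined above.

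Consider $K\in\mathcal K$ with $K\subseteq W\in\mathcal W$. On arcs of $\delta^+(K)$ that stay inside $W$, we have $g'=2x$. On those that leave $W$, we have $g'=2x-2f$; this includes arcs leaving $L$, where $x=f$. Therefore

$$g'(\delta^+(K))\ge2x(\delta^+(K))-2f_W>1.$$

We reroute $g'$ by the reversed form of Lemma 3, applied to $X'$ with no bypassed sets.

*The closure.* Let $z$ be the sum of the two reroutings and all the flows $z_C$. The flows $z_C$ show that $\mathrm{cl}_z(R)$ contains $L\setminus X$. Next take the sets $K\in\mathcal K'$ in the order of the first sweep. The closure contains $a_K$ by (ii), then $V(P_K)$ by (i), and then $B_K$ by the flows $z_C$. Hence it contains $L\setminus X'$. Finally take the remaining sets in the order of the second sweep. The closure contains $b_K$, then the vertices of $P_K$ in reverse order, and then $B_K$. So it contains $L$.

*The price.* The two sweeps together have price at most

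$$3\sum_{K\in\mathcal K}w_K+2\sum_{K:\,f_K<1/2}w_K.$$

The stated properties of $f$ and $h$ are preserved if we reverse all arcs and exchange the two flows. This gives a second construction, with price at most $3\sum_Kw_K+2\sum_{K:\,h_K<1/2}w_K$. By (7), no set has both $f_K<1/2$ and $h_K<1/2$. The cheaper construction thus has price at most $4\sum_Kw_K$. $\square$

Lemma 4 needs two copies of $x$, but only inside members of $\mathcal L$. We can therefore charge the second copy to the dual weights.

**Proposition 5.** *Let $\emptyset\ne U\subseteq N$, let $c'\ge0$ agree with $c$ on the arcs with both ends in $U$, and let $x$ minimize $c'x$ over $\mathcal P(U)$. Then*

$$\Delta(U)\le cx+\tfrac{23}{4}\,c'x.$$

*Proof.* Take as cells all the maximal members of $\mathcal L$, so that $X=U$. Let $g$ be the restriction of $x$ to the arcs that do not lie inside a cell. Apply Lemma 3 to $g$ with $\mathcal W=\emptyset$. By (6), the price is at most $3\sum_Cp_C$, where $p_C=Y(C)-Y(C\setminus R_C)$.

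For each cell $C$, we find a rerouting $z_C$ of $x[C]$ such that $C\subseteq\mathrm{cl}_{z_C}(R_C)$ and

$$3p_C+\operatorname{price}(z_C)\le\tfrac{23}{4}\,Y(C).\tag{8}$$

This suffices. The sum $z$ of all these reroutings is a rerouting of $x$, and hence a circulation. Going through $\mathcal K$ in order, as in the proof of Lemma 4, shows that $\mathrm{cl}_z(V\setminus U)=V$. Since $\sum_CY(C)=c'x$, Lemma 1 gives the result.

If $C$ is a singleton, take $z_C=0$. Otherwise $C$ is tight. The construction leading to (5), applied to the set $C$ alone, gives a path $P$ in $G[C]$, say from $a$ to $b$, such that

$$d_{ij}\le d(P)\le w:=Y(C)-Y(C\setminus V(P))\qquad\text{for all }i,j\in C.$$

Define a return flow of total amount one by

$$\rho_{ij}=x(\{i\},V\setminus C)\cdot x(V\setminus C,\{j\})\qquad\text{for }i,j\in C.$$

Then $x[C]+\rho$ is a circulation. We have $d\rho\le w$. We also have $d\,x[C]\le Y(C)$, by (4) and because members of positive weight are tight. So $2x[C]+\rho$ is a rerouting of $x[C]$ with price at most $Y(C)+w$. We continue in one of two ways.

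The first is to reroute $2x[C]$ by Lemma 4 with $R=R_C$. The left-hand side of (8) is then at most

$$3p_C+Y(C)+w+4\bigl(Y(C)-p_C\bigr)=5Y(C)+w-p_C.$$

The second is to pick $i\in R_C$ and add one unit along the closed walk formed by $(i,a)$, $P$ and $(b,i)$. This costs at most $3w$ and puts $V(P)$ in the closure of $R_C$. We then reroute $2x[C]$ by Lemma 4 with $R=V(P)$. The left-hand side of (8) is now at most

$$3p_C+Y(C)+w+3w+4\bigl(Y(C)-w\bigr)=5Y(C)+3p_C.$$

The average of these two bounds with weights $3/4$ and $1/4$ is $5Y(C)+\frac34w\le\frac{23}4Y(C)$. So one of the two choices satisfies (8). $\square$

With $U=N$ and $c'=c$, Proposition 5 bounds $v(N)$ by $27/4$ times the Held-Karp bound. To obtain a guarantee below four, we apply it to a random set $U$ and to costs $c'$ that are discounted outside $U$.

## 4 Cost allocation

Our allocation is any optimal solution of

$$M=\max_{\chi\ge0}\ \sum_{i\in N}\chi_i\quad\text{s.t.}\quad\sum_{i\in S}\chi_i\le v(S)\quad\text{for all }\emptyset\ne S\subseteq N.\tag{9}$$

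It is stable by definition, so our task is to bound $v(N)$ in terms of $M$.

Let $x^*$ minimize $cx$ over $\mathcal P(N)$, and let $(y^*,\pi^*)$ be optimal for the corresponding dual (3). Write $H=cx^*=\sum_Ty^*_T$. Replacing $c_{ij}$ by $c_{ij}+\pi^*_i-\pi^*_j$ preserves non-negativity, the triangle inequality and the cost of every circulation. We may thus assume that

$$c_{ij}\ge\sum_{T:(i,j)\in\delta^-(T)}y^*_T\qquad\text{for all }(i,j).\tag{10}$$

A tour of $S\cup\{0\}$ enters every $T\subseteq N$ that meets $S$, so

$$v(S)\ge\sum_{T:\,T\cap S\ne\emptyset}y^*_T.\tag{11}$$

For $U\subseteq N$, we measure the share of $H$ that belongs to $U$ in a primal and a dual way:

$$m(U)=\sum_{j\in U}\sum_{i\in V}c_{ij}x^*_{ij},\qquad \ell(U)=\sum_{T\subseteq U}y^*_T.$$

**Lemma 6.** *Let $\gamma=27/4$, $0<\lambda<1$ and $q=(1-\lambda)^\gamma$. For every $U\subseteq N$,*

$$\Delta(U)\le\frac{\gamma}{1-q}\Bigl(\lambda H+(1-\lambda)\,m(U)-q\,\ell(U)\Bigr).$$

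*Proof.* The case $U=\emptyset$ is trivial. Otherwise, define

$$c^1_{ij}=\begin{cases}c_{ij}&\text{if }i,j\in U,\\[2pt] \displaystyle\sum_{T\subseteq U:\,(i,j)\in\delta^-(T)}y^*_T&\text{otherwise,}\end{cases}$$

and let $c^0=c-c^1$, which is non-negative by (10). For $0\le s\le1$, put

$$\varphi(s)=\min\{(c^1+sc^0)z:z\in\mathcal P(U)\}.$$

This function is continuous, concave and piecewise linear.

By (10), the restriction of $y^*$ to subsets of $U$ is feasible for (3) with $c'=c^1$ and $\pi=0$. Also, $c^1\le c$, and $c^1$ vanishes on arcs whose head is outside $U$, so $c^1x^*\le m(U)$. Since $x^*\in\mathcal P(U)$, we obtain

$$\varphi(0)\ge\ell(U),\qquad\varphi(\lambda)\le\lambda H+(1-\lambda)\,m(U).\tag{12}$$

Let $s\in(0,1)$ be a point where $\varphi$ is differentiable, and let $x$ attain $\varphi(s)$. Then $\varphi'(s)=c^0x$, and so $cx=\varphi(s)+(1-s)\varphi'(s)$. The vector $c^1+sc^0$ agrees with $c$ inside $U$, so Proposition 5 gives

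$$\Delta(U)\le(1-s)\varphi'(s)+\gamma\,\varphi(s).$$

Equivalently,

$$\frac{\mathrm d}{\mathrm ds}\Bigl[(1-s)^{-\gamma}\varphi(s)\Bigr]\ge(1-s)^{-\gamma-1}\Delta(U).$$

Integrating over $[0,\lambda]$ and multiplying by $q$ yields $\varphi(\lambda)-q\,\varphi(0)\ge(1-q)\Delta(U)/\gamma$. The lemma now follows from (12). $\square$

The bound in Lemma 6 is linear in $m(U)$ and $\ell(U)$, so we can average it over a random set $U$. This gives our main result.

**Theorem 7.** *In every traveling salesman game with non-negative, possibly asymmetric costs satisfying the triangle inequality, each optimal solution of (9) lies in the $3.99$-core.*

*Proof.* By LP duality applied to (9), there are weights $\theta_S\ge0$ with

$$\sum_S\theta_S\,v(S)=M,\qquad\sum_{S\ni i}\theta_S\ge1\quad\text{for all }i\in N.$$

For nonempty $T\subseteq N$, let $\mu_T=\sum_{S:\,S\cap T\ne\emptyset}\theta_S$. Then $\mu_T\ge1$, and (11) gives

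$$H\le\sum_T\mu_T\,y^*_T\le M.\tag{13}$$

Let $t=1.7$. Select each coalition $S$ independently with probability $1-e^{-t\theta_S}\le t\theta_S$, and let $U$ be the set of players in no selected coalition. Tours through the depot can be concatenated and shortcut, so $v$ is subadditive. Therefore

$$\mathbb E\,v(N\setminus U)\le tM.\tag{14}$$

We have $\Pr[T\subseteq U]=e^{-t\mu_T}$. In particular, each player lies in $U$ with probability at most $e^{-t}$, so

$$\mathbb E\,m(U)\le e^{-t}H.\tag{15}$$

By convexity, $e^{-r}\ge e^{-1.85}(2.85-r)\ge0.448-0.1573\,r$ for all $r\ge0$. Taking $r=t\mu_T$ and using (13), we get

$$\mathbb E\,\ell(U)=\sum_Te^{-t\mu_T}y^*_T\ge0.448\,H-0.2675\,M.\tag{16}$$

Apply Lemma 6 with $\lambda=1/12$. For this value,

$$0.5558<q<0.5559,\qquad\frac{\gamma}{1-q}<15.2,\qquad\lambda+(1-\lambda)e^{-t}<0.2508.$$

By (15) and (16),

$$\begin{aligned}\mathbb E\bigl[\lambda H+(1-\lambda)m(U)-q\,\ell(U)\bigr]&\le(0.2508-0.448\,q)H+0.2675\,q\,M\\&\le0.00181\,H+0.14871\,M\\&\le0.1506\,M,\end{aligned}$$

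where the last step uses $H\le M$ from (13). Taking expectations in (2) and using (14), we conclude that

$$v(N)\le1.7\,M+15.2\cdot0.1506\,M\le3.99\,M.\qquad\square$$

## 5 Extension to strongly $k$-connected Eulerian graph games

Toriello and Uhan (2013) also consider the following network design game. For an integer $k\ge1$, let $v_k(S)$ be the minimum cost of a directed multigraph on $S\cup\{0\}$ in which all in-degrees and out-degrees equal $k$ and every ordered pair of distinct vertices is joined by $k$ arc-disjoint paths. Set $v_k(\emptyset)=0$.

We use the splitting theorem of Mader (1982). Suppose that a vertex $i$ of a directed multigraph has equal in-degree and out-degree, and that every ordered pair of other vertices is joined by $k$ arc-disjoint paths. Then the arcs at $i$ can be split into pairs $(j,i),(i,j')$, and each pair replaced by $(j,j')$, so that the other vertices keep this connectivity.

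**Theorem 8.** *For every integer $k\ge1$ and all non-negative costs satisfying the triangle inequality, the $3.99$-core of $(N,v_k)$ is nonempty.*

*Proof.* We first show that every strongly $k$-arc-connected Eulerian multigraph on $S\cup\{0\}$, with $S\neq\emptyset$, costs at least $v_k(S)$. For each vertex $i$ in turn, attach a copy of $i$ to it by $k$ zero-cost arcs in each direction. Apply Mader's theorem at $i$, discard loops, and let the copy take the place of $i$. The copy has in-degree and out-degree exactly $k$. No other degree increases, and by the triangle inequality neither does the cost.

The proof of Theorem 7 uses only three properties of $v$: subadditivity, (11) and (2). We verify them for $v_k/k$, noting that the change of costs leading to (10) does not affect $v_k$.

Solutions for two coalitions share the depot, so their union is strongly $k$-arc-connected and Eulerian. This gives subadditivity. A solution for $S$ enters every $T\subseteq N$ that meets $S$ at least $k$ times, which gives (11). For (2), add $k$ copies of an optimal integral member of $\mathcal P(U)$ to a solution for $N\setminus U$. Every cut either splits $V\setminus U$ or has one side contained in $U$. In both cases it is crossed at least $k$ times in each direction. Hence $v_k(N)\le v_k(N\setminus U)+k\Delta(U)$. $\square$

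## 6 Discussion

Theorem 7 concerns the largest stable allocation, whose total may exceed the Held-Karp bound. It does not show that the integrality gap is below four, or that the allocation of Toriello and Uhan (2013) lies in the $3.99$-core. The proof relies on the fact that the dual of (9) consists of actual tours through the depot, which can be sampled.

This gain has a computational cost. Program (9) can be solved in $2^{O(n)}$ times polynomial time, by computing all coalition costs with dynamic programming. However, its separation problem is a prize-collecting traveling salesman problem. A polynomial-time algorithm that finds a feasible solution of (9) with value at least $v(N)/3.99$ would estimate the optimal tour length within a factor of $3.99$. Whether such an algorithm exists is open.

The best possible guarantee for asymmetric traveling salesman games now lies between $4/3$ (Faigle et al. 1998) and $3.99$. Allocations whose total is the Held-Karp bound cannot guarantee a factor below $2$, by the examples of Charikar et al. (2006). That lower bound is not known to hold for (9), and it would be interesting to decide whether the $2$-core is always nonempty.

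## References

N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *Proceedings of FOCS*, pages 20–39, 2015.

A. Asadpour, M.X. Goemans, A. Madry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. In *Proceedings of SODA*, pages 379–389, 2010.

M. Bläser and L. Shankar Ram. Approximately fair cost allocation in metric traveling salesman games. *Theory of Computing Systems*, 43(1):19–37, 2008.

M. Böhm, Z. Friggstad, T. Mömke, and J. Spoerhase. Approximating traveling salesman problems using a bridge lemma. In *Proceedings of SODA*, pages 1166–1177, 2025.

O.N. Bondareva. Some applications of linear programming methods to the theory of cooperative games (in Russian). *Problemy Kibernetiki*, 10:119–139, 1963.

M. Charikar, M.X. Goemans, and H. Karloff. On the integrality ratio for the asymmetric traveling salesman problem. *Mathematics of Operations Research*, 31(2):245–252, 2006.

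U. Faigle and W. Kern. On some approximately balanced combinatorial cooperative games. *Mathematical Methods of Operations Research*, 38(2):141–152, 1993.

U. Faigle, S.P. Fekete, W. Hochstättler, and W. Kern. On approximately fair cost allocation for Euclidean TSP games. *OR Spektrum*, 20(1):29–37, 1998.

Z. Friggstad, R. Mousavi, M. Rahgoshay, and M.R. Salavatipour. Improved approximations for CVRP with unsplittable demands. arXiv:2111.08138, 2021.

M. Hajiaghayi and C. Yun. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

W. Mader. Konstruktion aller $n$-fach kantenzusammenhängenden Digraphen. *European Journal of Combinatorics*, 3(1):63–67, 1982.

V.H. Nguyen. Approximating the minimum tour cover of a digraph. *Algorithms*, 4(2):75–86, 2011.

L.S. Shapley. On balanced sets and cores. *Naval Research Logistics Quarterly*, 14(4):453–460, 1967.

O. Svensson. Approximating ATSP by relaxing connectivity. In *Proceedings of FOCS*, 2015. arXiv:1502.02051.

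O. Svensson, J. Tarnawski, and L.A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6), 2020.

A. Toriello and N.A. Uhan. On traveling salesman games with asymmetric costs. *Operations Research*, 61(6):1429–1434, 2013.

V. Traub and J. Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM Journal on Computing*, 51(1):139–173, 2022.

V. Traub and J. Vygen. *Approximation Algorithms for Traveling Salesman Problems*. Cambridge University Press, 2025.

J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.
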